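# The Price of Size-Independent Feasibility for Neighbor-Average Terminal Constraints in Distributed Model Predictive Control of Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper determines how quickly the neighbor-average terminal constraint of Zheng *et al.* can spread an unknown set point through a platoon while all local problems stay feasible. The average may carry any time-invariant real weights, common to position and speed. The leader has constant speed, the followers start cruising with errors of order $\delta$, and collision constraints are not imposed. For a fixed horizon and small $\delta$, the least consensus time is $n^{1+\Theta(\delta)}$, up to constant factors, on every topology whose farthest follower is $n$ hops from the leader. The lower bound holds for every cost function. The upper bound uses weights arranged in a ruler sequence, and it keeps the original cost when the self-deviation weight dominates the neighbor weights. For fixed $\delta$, linear consensus time requires a horizon $\Omega(\log n)$. This order is attained for drag-free vehicles with a modified plan update, whereas the original constraint requires $\Omega(\sqrt n)$ under predecessor and two-predecessor following.

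*Index Terms*— Vehicle platoon, distributed model predictive control, recursive feasibility, fundamental limitation, Ritt operator

## I. INTRODUCTION

Distributed model predictive control (DMPC) lets each vehicle of a platoon handle its own nonlinear dynamics and input limits. Early designs, such as that of Dunbar and Caveney [2], give every vehicle the set point in advance. Zheng, Li, Li, Borrelli and Hedrick [1] removed this requirement by making each plan end at the average of the neighbors' terminal outputs. With $N$ followers and a unidirectional topology, the terminal outputs become correct within $N$ steps. Feasibility during those steps is assumed, and no relation between horizon and platoon size is derived [1, Remark 8].

The scheme has since been extended to switching topologies [3], and to affine spacing policies and backward links [4]. Bian *et al.* [5] replaced the average by a consensus feedback for linear agents. They proved recursive feasibility on a neighborhood of the equilibrium, but did not quantify its size. The need for a long horizon with averaged terminal constraints is noted qualitatively in [6]. For linear platoon controllers, growth of errors with platoon size is well studied [7]–[9], but those results do not address feasibility of a terminal constraint.

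This paper asks whether any choice of averaging weights combines the linear consensus time of [1] with a feasible region independent of $N$. Weights are time-invariant and act equally on position and speed. As in [1], the leader has constant speed, followers start at constant speeds, and there are no collision constraints. Let $n$ be the largest hop distance from the leader and $\delta$ the initial speed error to be tolerated. There are three contributions.

1. The combination is impossible. For a fixed horizon and small fixed $\delta$, the consensus time is $\Omega(n^{1+c\delta})$ for all topologies, all real weights and all costs (Theorem 1).
2. The loss need not be larger than this, apart from the constant in the exponent. On every topology with a spanning tree, explicit weights give time $4n^{1+C\delta}$ for small $\delta$. Under a dominance condition on the cost weights, feasibility from the first step and convergence are proved for the nonlinear model and cost of [1] (Theorems 2 and 3).
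3. At linear consensus time and fixed horizon, the best tolerance is $\Theta(1/\log n)$, compared with $O(1/n)$ for [1] under predecessor following. For fixed tolerance and drag-free vehicles, the shortest horizon over all weights and costs is $\Theta(\log n)$ (Theorem 5).

The proofs connect feasibility with the Ritt condition $\sup_t t\|W^t-W^{t-1}\|<\infty$ on the averaging matrix. The closest mathematical work is Dungey's [10]. He shows that a nontrivial translation-invariant one-way average can be Ritt only if its mean jump is infinite, and he constructs heavy-tailed examples. The construction here uses one-hop links and gives up translation invariance instead. Rates arranged in a ruler pattern appear in the ultradiffusion model of [11], and exponentially weighted norms are a standard tool for off-diagonal estimates [12]. To our knowledge, the trade-off itself is new.

Section II gives the model and Section III the controller. Section IV proves the bounds, Section V evaluates the design numerically, and Section VI concludes.

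*Notation:* For a matrix, $\|X\|$ is the largest absolute row sum. For a vector, $|y|$ is the Euclidean norm and $\|y\|_Q=(y^TQy)^{1/2}$. The sampling interval is $\Delta$, and $Df(\ell)=(f(\ell+1)-f(\ell))/\Delta$. The horizon has $N_p\ge3$ steps and duration $H=N_p\Delta$.

## II. PLATOON MODEL AND CONTROL OBJECTIVE

### A. Nonlinear vehicle model

The leader, node $0$, moves at constant speed $v_0\ge0$. With torques scaled to units of acceleration, the model of [1] for follower $i\in\{1,\dots,N\}$ is

$$Ds_i=v_i,\qquad Dv_i=T_i-h_i(v_i),\qquad \tau_iDT_i=u_i-T_i,\qquad u_i\in\mathcal U_i,\tag{1}$$

where $h_i(v)=c_iv^2+f_i$ collects drag and rolling resistance.

***Assumption 1.*** There are constants $a,A,\bar\tau>0$ and $\bar c\ge0$, with $4\Delta^2\bar cA\le1$, such that $\Delta\le\tau_i\le\bar\tau$ and $0\le c_i\le\bar c$. Each $\mathcal U_i$ is a closed interval of length at most $A$ that contains $h_i(0)$ and $[h_i(v_0)-a,\,h_i(v_0)+a]$.

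For a desired gap $d_0$, the objective is to drive the position errors $e_i=s_i-s_0+id_0$ to zero. Trajectories of (1) correspond one-to-one to sequences $e_i$. The state at time $\ell$ is equivalent to the three values $e_i(\ell),e_i(\ell+1),e_i(\ell+2)$, and the input is

$$\begin{aligned}u_i&=h_i(v_0+De_i)+\psi_i[e_i],\\ \psi_i[e]&=\big(1+\tau_ic_i(2v_0+2De+\Delta D^2e)\big)D^2e+\tau_iD^3e.\end{aligned}\tag{2}$$

### B. Communication topology

Let $\mathbb I_i$ be the set of nodes that send information to $i$, and let $\mathbb N_i=\mathbb I_i\setminus\{0\}$.

***Assumption 2.*** Every follower is reachable from the leader by a directed path.

Cycles and backward links are allowed. The *depth* $n_i$ is the length of a shortest such path to $i$, with $n_0=0$, and $n=\max_in_i$. Predecessor following (PF) has $n=N$. Two-predecessor following (TPF) has $n=\lceil N/2\rceil$.

## III. DMPC WITH A WEIGHTED TERMINAL CONSTRAINT

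### A. Local optimal control problem

A *terminal rule* is a real matrix $W=[w_{ij}]_{i,j=0}^N$ with unit row sums and row $0$ equal to $(1,0,\dots,0)$, in which $w_{ij}=0$ for $i\ge1$ unless $j\in\mathbb I_i\cup\{i\}$. Node $i$ must end its plan with zero acceleration at the $W$-weighted average of the assumed terminal outputs, corrected by the desired gaps. The rule of [1] is $w_{ij}=1/|\mathbb I_i|$ for $j\in\mathbb I_i$.

We write the plan made by node $i$ at time $t$ as a position-error sequence $\sigma_{i,t}(\ell)$ in absolute time $\ell\ge0$. It includes the past, and it continues at constant speed beyond the horizon along a *terminal line* $L_{i,t}(\ell)$. The assumed trajectory at time $t$ is then $\sigma_{i,t-1}$.

As in [1], the initial plan is to cruise, so $\sigma_{i,0}=L_{i,0}$. The terminal rule reads $L_{i,t}=\sum_jw_{ij}L_{j,t-1}$, with $L_{0,t}=0$. If $\tilde s$ and $\tilde v$ are the vectors of initial position and speed errors, then

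$$L_{i,t}(\ell)=(W^t\tilde s)_i+\ell\Delta\,(W^t\tilde v)_i.\tag{3}$$

Put $y[\sigma]=(\sigma,D\sigma)^T$.

**Problem $\mathcal F_i(t)$**, $t\ge1$: minimize

$$J(\sigma)=\Phi_t(\sigma)+\sum_{\ell=t}^{t+N_p-1}\Big(\|y[\sigma-\sigma_{i,t-1}](\ell)\|_{F_i}+\sum_{j\in\mathbb N_i}\|y[\sigma-\sigma_{j,t-1}](\ell)\|_{G_i}\Big),\tag{4}$$

where

$$\Phi_t(\sigma)=\sum_{\ell=t}^{t+N_p-1}\big(\|y[\sigma](\ell)\|_{Q_i}+\|\psi_i[\sigma](\ell)\|_{R_i}\big),$$

subject to

$$\begin{aligned}&\sigma(\ell)=\sigma_{i,t-1}(\ell)&&\text{for }\ell\le t+2,\\&\text{the input (2) of }\sigma\text{ lies in }\mathcal U_i&&\text{for }t\le\ell<t+N_p,\\&\sigma(\ell)=L_{i,t}(\ell)&&\text{for }\ell\ge t+N_p.\end{aligned}\tag{5}$$

The cost weights are positive semidefinite, and $Q_i=0$ unless $n_i=1$. Apart from the choice of $W$, this is problem (13) of [1].

### B. Tolerance and consensus time

For $\delta>0$, let $\mathcal X_\delta$ be the set of initial states with

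$$T_i(0)=h_i(v_i(0)),\qquad|\tilde v_i|\le\delta,\qquad|\tilde s_i|\le\delta H\qquad(1\le i\le N).$$

A rule *tolerates* $\delta$ if, from every state in $\mathcal X_\delta$, the cruising inputs are admissible and some sequence of plans satisfies (5) for all $i$ and all $t\ge1$. This definition involves no cost. A DMPC that stays feasible on $\mathcal X_\delta$, with any cost, must use a rule that tolerates $\delta$.

Let $Z$ be the follower block of $W$. The *consensus time* $t_c(W)$ is the least integer such that $\|Z^t\|\le1/2$ for all $t\ge t_c(W)$, or $\infty$ if there is none. It is the time needed to halve the worst terminal speed error. For the unidirectional topologies of [1], $Z^N=0$ and so $t_c\le N$.

### C. Ruler weights

Fix $\varepsilon\in(0,1]$ and define

$$S_0=0,\qquad\mu_k=1+\varepsilon S_k,\qquad S_{k+1}=2S_k+\mu_k.\tag{6}$$

For $j\ge1$, put $m_j=\mu_k$, where $2^k$ is the largest power of two dividing $j$. Each follower chooses a parent $\pi(i)\in\mathbb I_i$ of depth $n_i-1$. The rule $W_\varepsilon$ is

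$$w_{i,\pi(i)}=1/m_{n_i},\qquad w_{ii}=1-1/m_{n_i}.\tag{7}$$

**Remark 1.** Nodes at odd depth copy their parent's terminal output, as in [1] under PF. The others smooth it, with long time constants occurring rarely. A node needs only $\varepsilon$ and its own depth to compute its weights.

## IV. ANALYSIS OF FEASIBILITY AND CONSENSUS TIME

Assumptions 1 and 2 hold throughout. The index $i$ is dropped when a single follower is considered.

### A. A necessary condition on the terminal rule

***Lemma 1.*** If the initial cruising input is admissible, every plan in a sequence satisfying (5) has $|D^2\sigma_t|\le A$.

**Proof.** Since $\Delta\le\tau$, each torque is a convex combination of the preceding torque and input. Thus $T\in\mathcal U$ along the plan. As $D^2\sigma_t=T-h(v)$, it suffices to show that $h(v)\in\mathcal U$. This is immediate if $c=0$.

Otherwise, let $\bar v>0$ solve $h(\bar v)=\max\mathcal U$. Then $c\bar v^2\le A$, so $2\Delta c\bar v\le1$. The map $v\mapsto v+\Delta(h(\bar v)-h(v))$ is therefore nondecreasing on $(-\infty,\bar v]$, and it fixes $\bar v$. Since $v(0)\le\bar v$, the speed never exceeds $\bar v$. If it fell below $-\bar v$, it would decrease strictly forever, contradicting the terminal constraint. Hence $h(v)\in[h(0),h(\bar v)]\subseteq\mathcal U$. ∎

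***Lemma 2.*** If $W$ tolerates $\delta$, then for $t\ge0$ and $s\ge1$,

$$(t+s+N_p)\,\delta\,\|W^{t+s}-W^t\|\le2A\Delta(s+N_p)^2.\tag{8}$$

In particular, with $M=W^{N_p}$ and $K=\lceil8AH/\delta\rceil$,

$$\|M^k-M^{k-1}\|\le K/(k+1),\qquad k\ge1.\tag{9}$$

**Proof.** Take $\tilde s=0$ and $\tilde v=\delta x$, where $x_0=0$ and all $|x_j|\le1$. The difference $\sigma_{i,t+s}-\sigma_{i,t}$ vanishes at times $t$ and $t+1$, and its second difference is at most $2A$ in magnitude. At time $t+s+N_p$ its magnitude is therefore at most $A\Delta^2(s+N_p)^2$. Both plans are then on their terminal lines, so (3) gives

$$(t+s+N_p)\,\delta\,\big|((W^{t+s}-W^t)x)_i\big|\le A\Delta(s+N_p)^2.$$

The matrix $W^{t+s}-W^t$ annihilates constant vectors. Removing the restriction $x_0=0$ thus costs a factor two, which proves (8). Setting $s=N_p$ and $t=(k-1)N_p$ gives (9). ∎

For the rule of [1] under PF, $\|W^N-W^{N-1}\|=2$. Hence (8) limits its tolerance to

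$$\delta\le A\Delta(N_p+1)^2/(N+N_p).\tag{10}$$

Uniform smoothing does not remove the resulting need for a horizon of order $\sqrt N$.

***Proposition 1.*** Fix $r$ and $\delta$. Let $W$ be nonnegative and lower triangular, with $w_{i,i-j}=\alpha_j$ for $i\ge r$ and $0\le j\le r$, where $\sum_j\alpha_j=1$ and $\alpha_0<1$. If $W$ tolerates $\delta$, then $N_p=\Omega(\sqrt N)$. This covers the rule of [1] under PF and TPF.

**Proof.** We may assume $N\ge64r$ and $rN_p\le N/4$. Let $Y_t$ be a sum of $t$ independent variables with law $\alpha$ and mean $\bar\alpha\in(0,r]$. Its variance is at most $r\bar\alpha t$. For the indicator vector $x$ of $\{i>N/2\}$, we have $(W^tx)_N=\Pr(Y_t<N/2)$.

Let $k_1$ be the largest integer with $k_1N_p\bar\alpha\le N/2-2\sqrt{rN}$, and $k_2$ the smallest with $k_2N_p\bar\alpha\ge N/2+2\sqrt{rN}$. Then $k_2N_p\bar\alpha\le N$ and $(k_1+1)N_p\bar\alpha\ge N/4$. Chebyshev's inequality gives $(M^{k_1}x)_N\ge3/4$ and $(M^{k_2}x)_N\le1/4$. By (9),

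$$\frac12\le K\frac{k_2-k_1}{k_1+1}\le K\Big(16\sqrt{r/N}+\frac{8rN_p}{N}\Big).$$

Since $K=O(N_p)$, the claim follows. ∎

### B. Lower bound on the consensus time

For $\theta\ge0$, define the norm

$$\|X\|_{[\theta]}=\max_i\sum_j|X_{ij}|\,e^{\theta(n_i-n_j)/N_p}.$$

The Cauchy–Schwarz inequality, applied to each row, gives

$$\|X\|_{[\theta/2]}^2\le\|X\|\,\|X\|_{[\theta]}.\tag{11}$$

The next lemma shows that, under (9), the bound on the propagation speed drops by a fixed factor whenever the length scale doubles.

***Lemma 3.*** Suppose (9) holds and $\|M^k\|\le P$ for all $k\ge0$. Put $\eta=1/(66K)$. For every $\theta\in\{1,\frac12,\frac14,\dots\}$,

$$\|M^k\|_{[\theta]}\le4P\exp(\theta^{1+\eta}k),\qquad k\ge0.\tag{12}$$

**Proof.** If $(M^k)_{ij}\ne0$, then $n_i-n_j\le kN_p$. This proves the case $\theta=1$.

Assume (12) for some $\theta$, and put $\lambda=\theta^{1+\eta}\le1$. Choose

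$$s=\lceil3/\lambda\rceil,\qquad b=33Ks,\qquad E=M^b-M^{b-s}.$$

Then $3\le\lambda s\le4$, and (9) gives $\|E\|\le Ks/(b-s)\le1/32$. Write $k=qb+k'$ with $0\le k'<b$. Since $M^b=E+M^{b-s}$ and the two terms commute,

$$M^k=\sum_{j=0}^q\binom qjB_j,\qquad B_j=E^jM^{(q-j)(b-s)+k'}.$$

We have $\|B_j\|\le P\,32^{-j}$. Also, $B_j$ is a signed sum of $2^j$ powers of $M$, each with exponent at most $k-(q-j)s$. The induction hypothesis yields

$$\|B_j\|_{[\theta]}\le2^j\cdot4P\,e^{\lambda k-3(q-j)}.$$

Apply (11) to each $B_j$ and sum:

$$\|M^k\|_{[\theta/2]}\le2Pe^{\lambda k/2}\big(\tfrac14+e^{-3/2}\big)^q\le2Pe^{\lambda k/2}2^{-q}\le4P\exp\Big[\Big(\frac\lambda2-\frac{\ln2}b\Big)k\Big].$$

Finally, $\lambda b\le132K$, so

$$\frac\lambda2-\frac{\ln2}{b}\le\frac\lambda2(1-\eta\ln2)\le\lambda\,2^{-1-\eta}=(\theta/2)^{1+\eta}.$$

This is (12) for $\theta/2$. ∎

***Theorem 1.*** Every terminal rule that tolerates $\delta$ satisfies

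$$t_c(W)\ge\frac n4\Big(\frac n{N_p}\Big)^{1/(132K)},\qquad K=\lceil8AH/\delta\rceil.\tag{13}$$

**Proof.** Fix a node $i$ of depth $n$. Row $i$ of $Z^t$ sums to $1-(W^t)_{i0}$, which equals one for $t<n$. Thus $t_c\ge n$.

Put $\bar n=n/N_p$, and suppose that $t_c<(n/4)\bar n^{\eta/2}$. Then $\bar n^{\eta/2}>4$, so $\ln\bar n>132K$.

We first bound the powers of $M$. If $kN_p\ge t_c$, then $\|M^k\|\le1+2\|Z^{kN_p}\|\le2$. Otherwise $k+1\le\bar n^2$, and summing (9) gives

$$\|M^k\|\le1+K\ln(k+1)\le1+(\ln\bar n)^2\le\bar n.$$

Lemma 3 therefore applies with $P=\bar n$.

Choose a power of two $\theta\in(\bar n^{-1/2}/2,\ \bar n^{-1/2}]$, and let $k=\lfloor\bar n^{1+\eta/2}/2\rfloor$. Then $kN_p>t_c$ and $\theta^\eta k\le\bar n/2$. By (12),

$$|(M^k)_{i0}|\le4\bar n\exp(\theta^{1+\eta}k-\theta\bar n)\le4\bar n\,e^{-\sqrt{\bar n}/4}<\tfrac12.$$

Row $i$ of $Z^{kN_p}$ thus sums to more than $1/2$, contradicting $kN_p>t_c$. ∎

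**Remark 2.** The delay is also present in the actual motion. At $t=t_c-1$, some initial state with $\tilde s=0$ and some follower have $|L_{i,t}(t)|\ge\delta\Delta t/2$. Lemma 1 gives $|e_i(t)-L_{i,t}(t)|\le AH^2$, so $|e_i(t)|\ge\delta\Delta t/2-AH^2$. This error is a sum of at most $N$ spacing errors. If links have bounded length, then $N=O(n)$. In that case, for fixed $\delta$ and $N_p$, no rule with finite $t_c$ keeps both feasibility on $\mathcal X_\delta$ and spacing errors bounded uniformly in $N$.

### C. Analysis of the ruler weights

***Theorem 2.*** The rule (7) satisfies

$$t_c(W_\varepsilon)\le4n^{1+\varepsilon},\qquad\sup_{t\ge1}t\,\|W_\varepsilon^t-W_\varepsilon^{t-1}\|\le2+\frac4\varepsilon.\tag{14}$$

**Proof.** *Step 1: sums of time constants.* Induction on (6) gives

$$\sum_{j=1}^{2^k-1}m_j=S_k=\frac{(2+\varepsilon)^k-1}{1+\varepsilon}.\tag{15}$$

Taking $k=\lfloor\log_2n\rfloor+1$ and using $2+\varepsilon\le2^{1+\varepsilon}$ yields $\sum_{j\le n}m_j\le2n^{1+\varepsilon}$.

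Let $I$ be a finite interval of positive integers, and let $2^k$ be the largest power of two dividing one of its members. Then $I$ lies strictly between consecutive multiples of $2^{k+1}$, where the values $m_j$ repeat $m_1,\dots,m_{2^{k+1}-1}$. Hence

$$\sum_{j\in I}m_j\le2S_k+\mu_k\le(1+2/\varepsilon)\max_{j\in I}m_j.\tag{16}$$

*Step 2: passage times.* Row $i$ of $W_\varepsilon^t$ is the law of a walk that starts at $i$ and moves through successive parents to the leader. Its holding times $g_j$ at the depths $j$ are independent and geometric on $\{1,2,\dots\}$, with means $m_j$. Markov's inequality gives $\|Z^t\|\le2n^{1+\varepsilon}/(t+1)$, which proves the first bound.

Put $Y_I=\sum_{j\in I}g_j$. If $g_j'$ is an independent copy of $g_j$, the geometric law satisfies the size-bias identity $k\Pr(g_j=k)=m_j\Pr(g_j+g_j'-1=k)$. Therefore

$$t\Pr(Y_I=t)=\sum_{j\in I}\mathbb E[g_j\mathbf 1_{\{Y_I=t\}}]=\sum_{j\in I}m_j\Pr(Y_I+g_j'-1=t).$$

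Each variable on the right contains an independent summand whose point probabilities are at most $1/\max_{j\in I}m_j$. By (16),

$$t\Pr(Y_I=t)\le1+2/\varepsilon.\tag{17}$$

*Step 3: unimodality.* For $1\le j\le n_i$, let $\varphi_t(j)=\Pr(Y_{[j,n_i]}=t)$ be the probability of leaving depth $j$ at step $t$. Set $\varphi_t(0)=\varphi_t(n_i+1)=0$. The probability of occupying depth $j$ changes at step $t$ by $\varphi_t(j+1)-\varphi_t(j)$. Consequently, row $i$ of $W_\varepsilon^t-W_\varepsilon^{t-1}$ has absolute sum

$$\sum_{j=0}^{n_i}|\varphi_t(j+1)-\varphi_t(j)|,\tag{18}$$

and

$$\varphi_{t+1}(j)=(1-1/m_j)\varphi_t(j)+\varphi_t(j+1)/m_j,\qquad1\le j\le n_i.$$

Thus $\varphi_{t+1}$ samples the piecewise linear interpolant of $\varphi_t$ at the nondecreasing points

$$0,\quad1+1/m_1,\quad\dots,\quad n_i+1/m_{n_i},\quad n_i+1.$$

Such sampling preserves unimodality, a simple case of variation diminishing [13]. Since $\varphi_1$ has a single nonzero entry, every $\varphi_t$ is unimodal. The sum (18) therefore equals $2\max_j\varphi_t(j)$, and (17) completes the proof. ∎

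### D. Sufficient conditions for feasibility and convergence

In this subsection $W=W_\varepsilon$ and $\kappa=6/\varepsilon$. We use $\|W^t\|=1$, the bound $\|W^t-W^{t-1}\|\le\kappa/t$, and the geometric decay of $Z^t$ that follows from $t_c<\infty$.

***Assumption 3.*** There are $\gamma,\Gamma>0$ such that $Q_i,F_i\le\Gamma I_2$, $R_i\le\Gamma$, and

$$\|y\|_{F_i}\ge|\mathbb N_i|\,\|y\|_{G_i}+\gamma|y|\qquad\text{for all }y\in\mathbb R^2.$$

The PF weights in [1, Table II] satisfy this with $\gamma=\sqrt{10}-\sqrt5$.

***Theorem 3.*** Under Assumption 3, there is $\delta_0>0$, depending only on $N_p,\Delta,v_0,a,\bar\tau,\bar c,\gamma,\Gamma$, with the following property. If $\delta\le\delta_0\varepsilon$, the DMPC (4), (5), (7) is feasible at all times from every state in $\mathcal X_\delta$, whichever minimizers are chosen. All position and speed errors tend to zero.

**Proof.** Fix a follower. The constants $C,C_1$ below depend only on the listed parameters, and we take $\delta\le1$. Put $\xi_t=\sigma_t-L_t$, and for $t\ge1$ define

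$$z_t=\max_{t\le\ell\le t+N_p+2}|L_t(\ell)-L_{t-1}(\ell)|,\qquad x_t=\max_{\ell\ge t}|\xi_t(\ell)-\xi_{t-1}(\ell)|,$$

$$X_t=\sum_{q=t-N_p+1}^tx_q,\qquad\rho_t=\Phi_t(\sigma_t).$$

These four quantities are set to zero for $t\le0$. By (3),

$$z_t\le\frac\kappa t\big(\delta H+(t+N_p+2)\Delta\delta\big)\le3\kappa\delta H.\tag{19}$$

*Step 1: the cost is controlled by recent changes of plan.* The sequence $\xi_{\max(t-N_p,0)}$ vanishes on $\ell\ge t$. Telescoping gives $|\xi_t(\ell)|\le X_t$ there. An affine sequence has $\psi=0$, and $|DL_t|\le\delta$. Moreover, $Q_i\ne0$ only at depth one, where $m_1=1$ and hence $L_t=0$ for $t\ge1$. It follows from (2) that

$$\rho_t\le C_1X_t\qquad\text{whenever }X_t\le1.\tag{20}$$

*Step 2: a feasible candidate.* Let $\hat\sigma$ equal $\sigma_{t-1}$ for $\ell<t+N_p$ and $L_t$ afterwards. Since $N_p\ge3$, it meets both equality constraints in (5). On $[t,t+N_p+2]$, it is within $z_t$ of $\sigma_{t-1}$ and within $X_{t-1}+z_t$ of $L_{t-1}$. If $\delta+X_{t-1}+z_t\le1$, its inputs differ from $h(v_0)$ by at most $C(\delta+X_{t-1}+z_t)$. So $\hat\sigma$ is feasible whenever

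$$\delta+X_{t-1}+z_t\le\min(1,a/C).\tag{21}$$

A minimizer then exists by compactness of the feasible inputs.

*Step 3: comparison of costs.* Assume (21), and let $J_G$ be the value at $\sigma=\sigma_{t-1}$ of the neighbor terms in (4). The triangle inequality and Assumption 3 give

$$J(\sigma_t)\ge\rho_t+\gamma(x_t-z_t)+J_G,\qquad J(\hat\sigma)\le\Phi_t(\sigma_{t-1})+Cz_t+J_G.$$

For $t\ge2$, the last summand of $\Phi_t(\sigma_{t-1})$ vanishes, so $\Phi_t(\sigma_{t-1})\le\rho_{t-1}$. For $t=1$, only the $Q_i$ term can be nonzero. In that case $L_1=0$, and so $\Phi_1(\sigma_0)\le Cz_1$. After enlarging $C_1$, optimality yields

$$\rho_t+\gamma x_t\le\rho_{t-1}+C_1z_t.$$

If (21) has held up to time $t$, summing over the last $N_p$ steps gives

$$\rho_t+\gamma X_t\le\rho_{t-N_p}+b_t,\qquad b_t=C_1\sum_{q=t-N_p+1}^tz_q\le\bar b:=3C_1N_p\kappa\delta H.\tag{22}$$

*Step 4: induction.* Put $\bar\rho=C_1\bar b/\gamma$ and $\bar X=(\bar\rho+\bar b)/\gamma$. Both are constant multiples of $\delta/\varepsilon$. Choose $\delta_0$ so that $\delta\le\delta_0\varepsilon$ implies

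$$\delta+\bar X+3\kappa\delta H\le\min(1,a/C).$$

Suppose $\rho_q\le\bar\rho$ and $X_q\le\bar X$ for all $q<t$. Then (21) holds up to time $t$, so $\mathcal F_i(t)$ is feasible, and (22) gives $X_t\le\bar X\le1$. Combining (20) and (22),

$$(1+\gamma/C_1)\rho_t\le\rho_{t-N_p}+b_t,\tag{23}$$

which gives $\rho_t\le\bar\rho$. This proves feasibility for all $t$.

Since $Z^t$ decays geometrically, $b_t\to0$. Taking upper limits in (23) gives $\rho_t\to0$, and then (22) gives $X_t\to0$. Both $L_t$ and $\xi_t$ therefore tend to zero at $\ell=t,t+1,t+2$, and these values determine the state error at time $t$. ∎

Theorem 3 does not track the dependence on the horizon. A different choice of plans does. Let $\omega$ be the threefold convolution of the uniform distribution on $\{1,\dots,\lfloor N_p/3\rfloor\}$, and let $\chi(k)=\sum_{j\le k}\omega(j)$. Consider the local update

$$\sigma_t(\ell)=\sigma_{t-1}(\ell)+\chi(\ell-t)\big(L_t(\ell)-L_{t-1}(\ell)\big).\tag{24}$$

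When feasible, this is the DMPC solution for the cost that penalizes only the distance from the right side of (24).

***Theorem 4.*** Suppose $\bar\tau\le H$ and $\bar cH(v_0+aH)\le1$. There is an absolute constant $C_0$ such that, if $\delta\le\varepsilon aH/C_0$, the plans (24) satisfy (5) from every state in $\mathcal X_\delta$, and all errors tend to zero.

**Proof.** Write $[q]=\min(\max(q,0),t)$. Summing (24) gives

$$\sigma_t(\ell)=L_t(\ell)+\sum_{q\in\mathbb Z}\omega(\ell-q)\Lambda_q(\ell),\qquad\Lambda_q=L_{[q]}-L_t.\tag{25}$$

The support of $\omega$ lies in $[3,N_p]$, so the equality constraints in (5) hold. Since $\lfloor N_p/3\rfloor\ge N_p/5$, we also have $\sum_j|D^k\omega(j)|\le(10/H)^k$ for $0\le k\le3$.

For $\ell\ge t$, only $t-N_p\le q<t$ contributes to (25). For such $q$, the norm $\|W^t-W^{[q]}\|$ is at most $2$, and it is at most $\kappa N_p/(t-N_p)$ if $t>2N_p$. For all $t$ it is thus at most $3\kappa N_p/(t+N_p)$. Hence, for $t\le\ell<t+N_p$,

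$$|\Lambda_q(\ell)|\le2\delta H+3\kappa\delta H\le4\kappa\delta H,\qquad|D\Lambda_q|\le2\delta.$$

For affine $\Lambda$, the product rule is $D^k(f\Lambda)(\ell)=D^kf(\ell)\Lambda(\ell)+kD^{k-1}f(\ell+1)D\Lambda$. Together with $\kappa\ge6$ and $|DL_t|\le\delta$, it gives

$$|D^k\sigma_t(\ell)|\le V(10/H)^{k-1},\qquad V=41\kappa\delta,\quad k=1,2,3.$$

Take $C_0=6\cdot41\cdot132$, so that $V\le aH/132$. The conditions on $H$ and (2) then yield

$$|u-h(v_0)|\le\frac{2V}H+3\cdot\frac{10V}H+\frac{100V}H\le a.$$

All inputs, including those of the initial plan, are therefore admissible. Convergence follows from (25) and the geometric decay of $Z^t$. ∎

### E. The resulting trade-off

Let $t_c^*(\delta)$ be the least consensus time among rules on the given topology that tolerate $\delta$.

***Theorem 5.*** Fix $\Delta$, $v_0$, the constants of Assumption 1, and $\beta\ge8$. The following statements hold uniformly over all topologies satisfying Assumption 2.

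a) For fixed $N_p$, there are $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$,

$$\frac n4\Big(\frac n{N_p}\Big)^{c\delta}\le t_c^*(\delta)\le4n^{1+C\delta}.$$

b) For fixed $N_p$, the supremum of the $\delta$ tolerated by rules with $t_c\le\beta n$ is $\Theta(1/\log n)$ as $n\to\infty$.

c) For fixed $\delta$, a rule with $t_c\le\beta n$ that tolerates $\delta$ requires $N_p=\Omega(\log n)$. If $\bar c=0$, a horizon $N_p=O(\log n)$ suffices.

**Proof.** Fix cost weights satisfying Assumption 3, for example $F_i=I_2$ and all others zero, and take $\delta_0$ from Theorem 3. The upper bound in a) follows from Theorems 2 and 3 with $\varepsilon=\delta/\delta_0$. The lower bound follows from Theorem 1, since $K\le(8AH+\delta_0)/\delta$.

If $t_c\le\beta n$, then (13) implies

$$\frac{8A\Delta N_p}\delta+1\ge\frac{\ln(n/N_p)}{132\ln(4\beta)}.$$

This proves necessity in b) and c). For sufficiency, take $\varepsilon=1/\log_2n$, so that $t_c(W_\varepsilon)\le8n$. Apply Theorem 3 for b) and Theorem 4 for c). ∎

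**Remark 3.** On a unidirectional topology whose links span at most $r$ vehicles, any rule without self-weights has $t_c\le N\le rn$. For fixed $r$ and $N_p$, part b) shows that its tolerance tends to zero. Thus no reweighting of the neighbors in [1], even with negative weights, gives a size-independent feasible region on such topologies.

**Remark 4.** Theorem 1 concerns one constant matrix acting on both position and speed. It does not cover separate gains as in [5], rules with extra memory, or time-varying or nonlinear rules. Its constant is not optimized, and the superlinear growth is an asymptotic statement. The constants in Theorems 3 and 4 are also conservative.

## V. NUMERICAL ILLUSTRATION

Table I compares the two rules under PF. The mean delay is the expected time for the walk in the proof of Theorem 2 to go from the last follower to the leader. The Ritt constant is $\sup_tt\|W^t-W^{t-1}\|$, which bounds the jumps of the terminal lines as in (19). The entries are evaluated from (14) and (15), not simulated.

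TABLE I. TERMINAL RULES UNDER PREDECESSOR FOLLOWING

| $N$ | $\varepsilon$ | Mean delay, [1] | Mean delay, (7) | Ritt constant, [1] | Ritt constant, (7) |
|---|---|---|---|---|---|
| 7 | 1 | 7 | 13 | 14 | $\le6$ |
| 63 | 1/4 | 63 | $\approx103$ | 126 | $\le18$ |
| 1023 | 1/8 | 1023 | $\approx1668$ | 2046 | $\le34$ |

For the seven followers simulated in [1], the weights on the predecessor are $1,\frac12,1,\frac15,1,\frac12,1$. For 63 followers, the Ritt constant falls by a factor of at least seven, while the mean delay grows by a factor of about 1.6.

## VI. CONCLUSIONS

For time-invariant weighted neighbor averages and a fixed horizon, linear consensus time and a size-independent feasible region cannot hold together. Tolerating small initial errors $\delta$ raises the optimal consensus time to order $n^{1+\Theta(\delta)}$ on every topology of depth $n$. Ruler weights attain this order. With a dominant self-deviation weight, they replace the initial feasibility assumption of [1] by a guarantee on a set of cruising initial states whose size does not depend on the platoon. The exact constant in the exponent remains open, as does the logarithmic horizon with the original cost in place of (24).
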